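# Price Dispersion Makes Cost-Constrained Regression Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates carry prices, the best affordable regression may replace a significant variable by cheap correlated substitutes, and finding it is NP-hard. With equal prices, known polynomial-time guarantees match its accuracy only after overspending by a factor of the order of the condition number $\kappa$. We show that this overspending disappears when prices are random and sufficiently dispersed. The covariance matrix and the response are otherwise arbitrary, and the true model need not be sparse or affordable. We prove that, after a nearly free set of variables is bought, explained variance is almost additive over all affordable sets. Forward selection and one knapsack step then trace the optimal cost–accuracy curve, with a cost ratio close to one at almost all accuracy levels. If each of $p$ variables is assigned at random to one of $L$ geometric price tiers, a number of tiers polynomial in $\kappa$ and $\log\log p$ suffices. Conversely, order $\kappa$ tiers are necessary for any polynomial-time method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

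*Key words and phrases:* best subset selection, condition number, cost constraint, knapsack problem, random submatrix, smoothed analysis

## 1. Introduction

In many prediction problems every covariate has to be paid for. A clinic may read a record, ask a question or order a laboratory test, and these differ greatly in price. When the informative variables cannot all be bought, the best model exploits correlation: it gives up an expensive measurement and recovers part of its information from cheaper ones.

Hyun and Wang (in press) proposed fast cost-constrained regression (FCR) for this problem. It alternates a knapsack projection with a refit, and it finds such substitutions in their simulations. Their error bound, however, requires a nearly orthogonal design. It also contains the distance from the true coefficients to the affordable set, which does not vanish with the sample size when the budget binds. The case that motivates the method, a binding budget with strong correlation, is therefore left open.

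Unequal prices are usually viewed as an added difficulty on top of best subset selection. We show that sufficiently unequal prices remove the main difficulty. Only variables whose price is comparable to their value present a real choice. Under dispersed prices these variables form a sparse random set, and they hardly interact, even when the design as a whole is strongly correlated.

### 1.1 Problem Statements

Let $x\in\mathbb R^p$ and $y\in\mathbb R$ be centered, with $\Sigma=\mathbb E[xx^\top]$ and $b=\mathbb E[xy]\ne0$. After rescaling $x$ and $y$, assume

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad b^\top\Sigma^{-1}b=1. \tag{1.1}$$

For $S\subseteq[p]=\{1,\dots,p\}$, the share of the linearly explainable variance captured by $S$ is

$$G(S)=b_S^\top\Sigma_{SS}^{-1}b_S\in[0,1].$$

Variable $j$ has price $c_j>0$, and $c(S)=\sum_{j\in S}c_j$. The cost-constrained least squares problem and its inverse are

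$$G^*(C)=\max_{c(S)\le C}G(S),\qquad C^*(g)=\min_{G(S)\ge g}c(S). \tag{1.2}$$

A method that is run at several budgets produces a list $\mathcal L$ of models, to which we always add $\emptyset$ and $[p]$. Define $G_{\mathcal L}$ and $C_{\mathcal L}$ as in (1.2), with $S$ restricted to $\mathcal L$. The *overhead* of the list is

$$\operatorname{Over}(\mathcal L)=\int_0^1\log\frac{C_{\mathcal L}(g)}{C^*(g)}\,dg=\int_0^\infty\{G^*(C)-G_{\mathcal L}(C)\}\frac{dC}{C}. \tag{1.3}$$

The two integrals agree by Fubini's theorem. Overspending by a factor $t$ at every accuracy level gives overhead $\log t$. Overhead at most $\theta$ implies that the list is within a factor $e^{\sqrt\theta}$ of the minimum cost, except on a set of levels of measure at most $\sqrt\theta$.

**Definition 1.** The prices are *$\phi$-dispersed* if they are independent and $\mathbb P(t<c_j\le et)\le\phi$ for all $j$ and all $t>0$.

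The laws may differ across variables and may depend on $(\Sigma,b)$. For example, arbitrary base prices multiplied by independent log-normal factors with log-standard deviation $1/\phi$ are $\phi$-dispersed. Our running example is the *$L$-tier model*, in which the prices are independent and uniform on $\{3,3^2,\dots,3^L\}$. It is $1/L$-dispersed, and $L=1$ is ordinary best subset selection.

### 1.2 Literature review

Problem (1.2) is NP-hard with equal prices (Natarajan, 1995), and it is hard to approximate for unrestricted designs (Foster et al., 2015). Das and Kempe (2011) showed that forward selection attains a fraction of the optimal explained variance determined by the smallest eigenvalue. Liu and Barber (2020) and Axiotis and Sviridenko (2021, 2022) matched the best $k$-variable fit using $O(\kappa k)$ variables. Lin et al. (2026) proved that $O(\kappa^{1-\gamma}k)$ is unattainable for every $\gamma>0$, under a form of the Small-Set Expansion Hypothesis. Yu et al. (2022) and Hyun and Wang (in press) handled unequal prices by knapsack projections, and we take this step from them.

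Randomizing part of a worst-case input is the idea of smoothed analysis (Spielman and Teng, 2004). Beier and Vöcking (2006) showed that polynomial smoothed complexity of a binary optimization problem is equivalent to pseudo-polynomial solvability. Their theory thus gives no algorithm for a strongly NP-hard problem such as (1.2). Rubinstein and Zhao (2022) randomized the budget in submodular maximization. Chandrasekaran et al. (2025) randomized the support in sparse regression, with no constraint on the cost of the predictor.

The closest mechanism we know is that of Gamarnik et al. (2014), where strong random node weights cause decay of correlations on graphs of bounded degree. Our problem has no such graph, since every variable may interact with all others. We instead use the random restriction method of Bourgain and Tzafriri (1987) and Rudelson and Vershynin (2007). That method needs a random set independent of the matrix being restricted. Here both depend on the same prices, and separating them is the main new step.

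### 1.3 Our contributions

We give an algorithm that always respects the budget and does not use the law of the prices. For every problem satisfying (1.1), its expected overhead in the $L$-tier model is at most $\theta$ once

$$L\ \gtrsim\ \kappa^{15}\theta^{-2}\log^3\{\kappa\log(3p)/\theta\}.$$

This follows from a bound at each fixed budget that has no dependence on $p$. To our knowledge, it is the first polynomial-time guarantee with a cost ratio tending to one that covers binding budgets and all designs of a given condition number. We also prove that a positive overhead is unavoidable when $L\lesssim\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 describes the algorithm and reduces its analysis to an additivity property. Section 3 establishes that property and the overhead bound. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in Supplement S1. The letter $A$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

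## 2. Substitution-Aware Cost-Constrained Regression

We first treat known moments, and then discuss estimated moments and other losses.

### 2.1 The algorithm

Let $\beta(S)$ be the least squares coefficient vector supported on $S$, and let $d(S)=b-\Sigma\beta(S)$. As in FCR, we work with $z(S)=\beta(S)+d(S)$. The *value* of variable $j$ at $S$ is

$$v_j(S)=G(S\cup\{j\})-G(S\setminus\{j\}).$$

Let $\Gamma=I-\Sigma$, let $P_S$ be the coordinate projection onto $S$, and put

$$M(S)=(I-\Gamma P_S)^{-1}\Gamma .$$

For $j\notin S$ and $i\in S$, the entry $-M_{ij}(S)$ is the coefficient of $x_i$ in the regression of $x_j$ on $x_S$. For distinct $i,j\notin S$, it is their partial covariance given $x_S$.

---

**Algorithm 1**

*Input:* $\Sigma$, $b$, $\kappa$, prices $c$, budget $C$, tolerance $0<\varepsilon\le1/6$. Set $\eta=\varepsilon^2\kappa^{-7}$.

1. **Select.** Start from $S=\emptyset$. While some $j\notin S$ has $d_j(S)^2>c_j/C$, add it. Call the result $S_1$, and set $\omega_i=z_i(S_1)^2$.
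2. **Add substitutes.** Start from $S=S_1$. While some $j\notin S$ has $\sum_i\omega_iM_{ij}(S)^2>c_j/(\eta C)$, add it. Call the result $S_2$.
3. **Project.** Round the prices up to multiples of $\varepsilon C/p$. Solve the knapsack problem over all $p$ variables with these prices, profits $v_j(S_2)$ and capacity $(1-\varepsilon)C$. Call the solution $S_3$.
4. **Complete.** Start from $S=S_3$. While some $j\notin S$ has $d_j(S)^2>c_j/(\varepsilon C)$, add it. Call the result $\hat S$.

*Output:* $\hat S$ and $\beta(\hat S)$.

---

To see the purpose of Step 2, suppose that a significant variable has a nearly free proxy with correlation $\varrho$, and that the pair is independent of the other covariates. Once the significant variable is in the model, the proxy has zero residual correlation, so Step 1 does not add it. The knapsack would then overstate the value of the significant variable by the factor $1/(1-\varrho^2)$. Step 2 inserts such proxies before the profits are computed. Step 4 buys them if they have become useful.

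For a set $F$, define its *interaction* $\Theta(F)$ as the smallest number such that, whenever $S\subseteq J$ and $c(J)\le4C$,

$$\Big|G(S\cup F)-G(F)-\sum_{j\in S\setminus F}v_j(F)\Big|\le\Theta(F),\qquad \sum_{j\in J\setminus F}|v_j(S\cup F)-v_j(F)|\le\Theta(F). \tag{2.1}$$

A small interaction means that the problem is almost a knapsack problem once $F$ has been bought.

**Theorem 1.** *For any prices, Algorithm 1 uses $O(p^3+p^2/\varepsilon)$ arithmetic operations and returns $\hat S$ with $c(\hat S)\le C$. For every $F$ with $c(F)\le\eta^2C$,*

$$G(\hat S)\ \ge\ G^*((1-3\varepsilon)C)-3\Theta(F)-8\varepsilon .$$

The algorithm does not need to find $F$. It is enough that a suitable set exists.

### 2.2 Extensions to estimated moments and other losses

Suppose that $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\mathbb Ey^2\le1$, and that we have $n$ observations, independent of the prices, where possibly $n<p$. Consider the pairs $(\tilde\Sigma,\tilde b)$ with $\kappa^{-1}I\preceq\tilde\Sigma\preceq I$ and $\tilde b^\top\tilde\Sigma^{-1}\tilde b\le1$. A semidefinite program finds the one closest to the sample moments in the maximum norm. All our upper bounds apply to this pair, after normalizing $\tilde b$.

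Let $e_n$ be its largest entrywise error. This is at most twice the error of the sample moments, so it is of order $\sqrt{\log p/n}$ for sub-Gaussian data. Let $q$ be the largest number of affordable variables. The fitted vector and the optimal affordable vector both satisfy $\|\beta\|_1^2\le q\kappa$. Passing from estimated to true moments therefore adds at most $6q\kappa e_n$ to the excess prediction risk.

Suppose next that $x$ is Gaussian and that $y$ depends on $x$ only through one index, as in logistic regression. Compute $G$ with that index as the response. Under any loss, the best risk attainable from $x_S$ is a nonincreasing function of $G(S)$. The same models are then optimal, and (1.3) keeps its meaning.

## 3. Theoretical Analysis

Throughout this section $(\Sigma,b)$ is any pair satisfying (1.1), and expectations are over the prices. For a sufficiently large absolute constant $A_0$, put

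$$W=A_0\,\kappa\log(\kappa/\varepsilon),\qquad D(C)=G^*(e^WC)-G^*(e^{-W}C).$$

**Theorem 2.** *Let the prices be $\phi$-dispersed, with $\phi W\le1/2$. For every budget $C>0$,*

$$\mathbb E\min_{c(F)\le\eta^2C}\Theta(F)\ \le\ A\kappa^6\sqrt{\phi W}\;\mathbb ED(C)+A\varepsilon . \tag{3.1}$$

*Consequently, the output of Algorithm 1 satisfies*

$$\mathbb E\big\{G^*((1-3\varepsilon)C)-G(\hat S)\big\}_+\ \le\ A\kappa^6\sqrt{\phi W}\;\mathbb ED(C)+A\varepsilon . \tag{3.2}$$

The ratio $D(C)/(2W)$ is the average accuracy gained per unit of log budget near $C$. At that rate, the first term of (3.2) is the accuracy bought by a relative budget increase of order $\kappa^6\phi^{1/2}W^{3/2}$. This tends to zero with $\phi$, uniformly in $p$. Integrating over budgets turns it into a statement about money.

**Theorem 3.** *Let the prices be $\phi$-dispersed with values in $[c_-,c_+]$, and let $\phi W\le1/2$. Put $H=1+\log(pc_+/c_-)$. Run Algorithm 1 at the budgets $C_k=c_-e^{k\varepsilon}<pc_+$, $k\ge0$, and let $\mathcal L$ be the list of outputs. This takes at most $H/\varepsilon$ runs, and*

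$$\mathbb E\operatorname{Over}(\mathcal L)\ \le\ A\kappa^{15/2}\phi^{1/2}\log^{3/2}(\kappa/\varepsilon)+A\varepsilon H .$$

**Corollary 1.** *Let $0<\theta\le1/2$. In the $L$-tier model with*

$$L\ \ge\ A\kappa^{15}\theta^{-2}\log^3\{\kappa\log(3p)/\theta\},$$

*a list with $\mathbb E\operatorname{Over}(\mathcal L)\le\theta$ can be computed with a number of operations polynomial in $p$, $L$ and $1/\theta$.*

Each tier contains about $p/L$ variables of identical price. The result is therefore not a consequence of sorting by price or of enumerating a few candidates.

The proof of Theorem 2 has three parts. First, we attach a deterministic scale $a_j$ to each variable. With overwhelming weight, this scale bounds the variable's relevance, either directly or as a substitute, in a model whose variables are included independently with probabilities $\pi$. Comparing $c_j$ with $a_jC$ classifies the variable as nearly free, borderline or too expensive.

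Second, we form a reference model $B$ from all nearly free variables and a random part of the borderline set $T$. A fixed-point argument chooses $\pi$ so that $B$ has the law used to define the scales and is exactly independent of $T$.

Third, given $B$, the set $T$ is a sparse random set. Restricting $M(B)$ to it makes the off-diagonal part small, simultaneously for all choices that an optimizer could make within $T$.

## 4. The Dispersion Must Grow with the Condition Number

**Theorem 4.** *There are absolute constants $A_1,\theta_1>0$ with the following property. Fix an integer $L\ge1$ and $\kappa\ge A_1L$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\mathbb E\operatorname{Over}(\mathcal L)\le\theta_1$ in the $L$-tier model for all problems with condition number at most $\kappa$.*

The proof splits each variable of a hard instance into $O(L)$ shares that are useful only when all are bought. The total price of the shares concentrates, which restores nearly equal prices. The splitting raises the condition number by a factor of order $L$.

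The case $L=1$ shows that averaging over accuracy levels in (1.3) does not by itself make the problem easy. Together, Corollary 1 and Theorem 4 show that the number of tiers needed for small overhead is polynomial in $\kappa$, up to factors of $\log\log p$.

## 5. Conclusion

With sufficiently dispersed prices, cost-constrained regression under any well-conditioned design is close to a knapsack problem. A single knapsack projection then nearly solves it, provided that its profits account for cheap substitutes.

Several limitations remain. The exponent of $\kappa$ in the required dispersion lies between 1 and 15, and we have not determined it. Our bounds call for far more dispersion than is found in the survey data of Hyun and Wang, so they identify a mechanism without certifying performance on those data. We also assume a bound on the full population spectrum rather than on sparse eigenvalues. Designs with a few dominant factors are a natural next case.

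## References

Axiotis, K. and M. Sviridenko (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research 22*.

Axiotis, K. and M. Sviridenko (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*, 855–881.

Berman, P. and M. Karpinski (1999). On some tighter inapproximability results. In *Proceedings of ICALP*, pp. 200–209.

Bourgain, J. and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics 57*, 137–224.

Chandrasekaran, G., R. Meka, and K. Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

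Das, A. and D. Kempe (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975.

Foster, D., H. Karloff, and J. Thaler (2015). Variable selection is hard. In *Proceedings of COLT*.

Gamarnik, D., D. A. Goldberg, and T. Weber (2014). Correlation decay in random decision networks. *Mathematics of Operations Research 39*, 229–261.

Hyun, H. J. and X. Wang (in press). Fast cost-constrained high dimensional regression. *Statistica Sinica*. doi:10.5705/ss.202024.0331.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lin, H., V. Mirrokni, and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H. and R. F. Barber (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference 9*, 899–933.

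Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing 24*, 227–234.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rubinstein, A. and J. Zhao (2022). Budget-smoothed analysis for submodular maximization. In *Proceedings of ITCS*.

Rudelson, M. and R. Vershynin (2007). Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM 54*.

Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM 51*, 385–463.

Yu, G., H. Fu, and Y. Liu (2022). High-dimensional cost-constrained regression via nonconvex optimization. *Technometrics 64*, 52–64.

## Supplement S1. Proofs

We write $\sigma_1,\sigma_2,\dots$ for independent uniform signs. For a vector $a$ and a set $Z$, we write $a(Z)=\sum_{j\in Z}a_j$. Besides Brouwer's fixed-point theorem, we use four published facts.

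**(F1)** A multilinear polynomial $f$ of degree at most $k$ satisfies $\mathbb Ef(\sigma)^4\le9^k\{\mathbb Ef(\sigma)^2\}^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9).

**(F2)** A univariate polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $6^k$ at the point 3 (the extremal property of Chebyshev polynomials).

**(F3)** For independent bounded random functions $f_i$, and for a bounded set $\mathcal T\subset\mathbb R^p$,

$$\Big\|\sup_h\Big|\sum_i\{f_i(h)-\mathbb Ef_i(h)\}\Big|\Big\|_{L^2}\le2\Big\|\sup_h\Big|\sum_i\sigma_if_i(h)\Big|\Big\|_{L^2},$$

$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i|t_i|\Big|\Big\|_{L^2}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|\Big\|_{L^2}$$

(Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(F4)** For some $\alpha\in(0,1)$ the following is NP-hard. Given a graph with $r$ vertices and maximum degree 3, and an integer $k$, decide whether its independence number is at least $k$ or at most $k-\alpha r$ (Berman and Karpinski, 1999).

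### S1.1 Changing the model

**Lemma 1.** *Let $S,S'\subseteq[p]$ and $\Delta=P_{S'}-P_S$. Write $z,M$ for the quantities at $S$, and $z',M'$ for those at $S'$.*

*(i) $z=(I-\Gamma P_S)^{-1}b$, $\|z\|^2\le\kappa$, and $0\preceq M\preceq(\kappa-1)I$.*

*(ii) $z'-z=M\Delta z'=M'\Delta z$, $\;M'-M=M\Delta M'=M'\Delta M$, and $G(S')-G(S)=z^\top\Delta z'$.*

*(iii) $v_j(S)=z_j^2/\tau_j(S)$. Here $\tau_j(S)=1+M_{jj}\in[1,\kappa]$ for $j\in S$, and $\tau_j(S)=1-M_{jj}\in[\kappa^{-1},1]$ for $j\notin S$.*

*(iv) $G(S')-G(S)\le\kappa\|z_{S'\setminus S}\|^2-\kappa^{-1}\|z_{S\setminus S'}\|^2$. If $S'\supseteq S$, then also $G(S')-G(S)\ge\|z_{S'\setminus S}\|^2$.*

*Proof.* (i) The normal equations give $\beta(S)=P_Sz$ and $d(S)=(I-P_S)z$. Hence $b=(I-\Gamma P_S)z$. Moreover, $\|\beta(S)\|^2\le\kappa G(S)$ and $\|d(S)\|^2\le d^\top\Sigma^{-1}d=1-G(S)$. The bounds on $M$ follow from $0\preceq\Gamma\preceq(1-\kappa^{-1})I$ and

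$$M=\Gamma^{1/2}(I-\Gamma^{1/2}P_S\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$

(ii) The matrices $R=(I-\Gamma P_S)^{-1}$ and $R'=(I-\Gamma P_{S'})^{-1}$ satisfy $R'-R=R\Gamma\Delta R'=R'\Gamma\Delta R$. Multiplying by $b$ or by $\Gamma$ gives the first two claims. For the third, subtract

$$G(S)=z^\top P_S(I-\Gamma P_{S'})z'\quad\text{from}\quad G(S')=z^\top(I-P_S\Gamma)P_{S'}z'.$$

(iii) Let $S'$ differ from $S$ only in $j$. The $(j,j)$ entry of the matrix identity in (ii) gives $\tau_j(S)\tau_j(S')=1$. Together with (i), this proves the stated ranges. Also $z_j'=z_j/\tau_j(S)$, and $v_j(S)=z_jz_j'$.

(iv) The difference $G(S')-G(S)$ is the maximum of $2d(S)^\top h-h^\top\Sigma h$ over those $h$ for which $\beta(S)+h$ is supported on $S'$. Such $h$ equals $-z$ on $S\setminus S'$. For the upper bound, use $h^\top\Sigma h\ge\|h\|^2/\kappa$ and maximize each coordinate. For the lower bound, take $h=P_{S'\setminus S}z$. ∎

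### S1.2 Proof of Theorem 1

*Costs and running time.* An addition in Step 1 raises $G$ by at least $d_j^2>c_j/C$. Since $G\le1$, we get $c(S_1)\le C$. In the same way Step 4 spends at most $\varepsilon C$, so $c(\hat S)\le C$.

By Lemma 1(ii), adding $j$ changes $M$ to $M+Me_je_j^\top M/\tau_j$, where $\tau_j\le1$. An addition in Step 2 therefore raises $\sum_i\omega_iM_{ii}$ by more than $c_j/(\eta C)$. This sum lies in $[0,\kappa^2]$, so

$$c(S_2\setminus S_1)\le\kappa^2\eta C.$$

There are at most $2p$ additions, each requiring $O(p^2)$ operations. The refit at $S_3$ takes $O(p^3)$ operations, and dynamic programming solves Step 3 in $O(p^2/\varepsilon)$.

*Adding $F$ hardly changes the profits.* Let $S$ be either $S_2$ or $S_2\cup F$. Then $c(S\setminus S_1)\le2\kappa^2\eta C$. The stopping rule of Step 1 and Lemma 1(ii) give

$$\|z(S)-z(S_1)\|\le\kappa\|z(S_1)_{S\setminus S_1}\|\le\sqrt2\,\kappa^2\sqrt\eta .$$

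Both vectors have norm at most $\sqrt\kappa$, so

$$\sum_j\Big|v_j(S)-\frac{\omega_j}{\tau_j(S)}\Big|\le3\kappa^{7/2}\sqrt\eta=3\varepsilon .$$

Now put $M=M(S_2)$, $M'=M(S_2\cup F)$ and $\Delta=P_{F\setminus S_2}$. Lemma 1(ii) gives $M'-M=M\Delta(I+M')\Delta M$. By the stopping rule of Step 2,

$$\sum_i\omega_i|M'_{ii}-M_{ii}|\le\kappa\sum_{j\in F\setminus S_2}\sum_i\omega_iM_{ij}^2\le\frac{\kappa\,c(F)}{\eta C}\le\kappa\eta .$$

For $j\notin F$, the two values of $1/\tau_j$ differ by at most $\kappa^2|M'_{jj}-M_{jj}|$. Hence

$$\sum_{j\notin F}|v_j(S_2\cup F)-v_j(S_2)|\le6\varepsilon+\kappa^3\eta\le7\varepsilon . \tag{S1}$$

*Comparison with the optimum.* Let $O$ attain $G^*((1-3\varepsilon)C)$. The set $O\cup F$ costs at most $(1-2\varepsilon)C$, so it is feasible in Step 3. Profits are nonnegative, and therefore

$$\sum_{j\in S_3\setminus F}v_j(S_2)\ge\sum_{j\in O\setminus F}v_j(S_2).$$

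The set $J=S_2\cup S_3\cup O$ costs at most $4C$. By (2.1) and (S1),

$$G(O\cup F)-G(S_3\cup F)\le2\Theta(F)+\sum_{j\in J\setminus F}|v_j(F)-v_j(S_2)|\le3\Theta(F)+7\varepsilon .$$

Finally, Lemma 1(iv) and the stopping rule of Step 4 give

$$G(S_3\cup F)\le G(\hat S\cup F)\le G(\hat S)+\kappa\eta^2/\varepsilon\le G(\hat S)+\varepsilon .$$

Since $G(O)\le G(O\cup F)$, the theorem follows. ∎

### S1.3 Three lemmas for Theorem 2

For a reference model $B$, write $z=z(B)$ and $M=M(B)$. Let $N$ be $M$ with its diagonal set to zero. Both $M$ and its diagonal lie between $0$ and $\kappa I$, so $\|N\|\le\kappa$. Define

$$\nu_j=z_j^2+\sum_iM_{ji}^2z_i^2,\qquad \Psi(U)=\max\{\|P_UNw\|:\ |w_j|\le|z_j|\,1\{j\in U\}\text{ for all }j\}.$$

Lemma 1(i) gives $\sum_j\nu_j\le\kappa^3$.

The first lemma shows that $\Psi$ controls the interactions within $U$.

**Lemma 2.** *If $S$ differs from $B$ only inside $U$, then*

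$$\Big|G(S)-G(B)-\sum_{j\in S\setminus B}v_j(B)+\sum_{j\in B\setminus S}v_j(B)\Big|\le\kappa^2\|z_U\|\Psi(U),$$

$$\sum_{j\in U}|v_j(S)-v_j(B)|\le3\kappa^4\|z_U\|\Psi(U).$$

*Proof.* Use primes for quantities at $S$, and let $\Delta=P_S-P_B$. Let $\Lambda$ be diagonal with entries $\Lambda_j=(1-\Delta_{jj}M_{jj})^{-1}$. Thus $\Lambda_j=1/\tau_j$ where the two models differ, and $\Lambda_j=1$ elsewhere.

By Lemma 1(ii), $(I-M\Delta)z'=z$ and $(I-M\Delta)^{-1}=I+M'\Delta$. Since $(I-M\Delta)\Lambda z=z-N\Delta\Lambda z$, we obtain

$$z'-\Lambda z=(I+M'\Delta)N\Delta\Lambda z.$$

As $\Delta=\Delta P_U$, it follows that

$$\|P_U(z'-\Lambda z)\|\le\kappa^2\Psi(U),\qquad \|z'_U\|\le\kappa\|z_U\|. \tag{S2}$$

Now $G(S)-G(B)=z^\top\Delta z'$ and $z^\top\Delta\Lambda z=\sum_j\Delta_{jj}v_j(B)$. This proves the first claim.

The diagonal of $M'=M+M'\Delta M$ reads $M'_{jj}=\Lambda_j\{M_{jj}+(M'\Delta N)_{jj}\}$. Whether or not the models differ at $j$, this yields

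$$|\tau_j'-\Lambda_j^2\tau_j|\le\kappa^2\|P_UNe_j\|.$$

Averaging over $w=P_U(\sigma_jz_j)_j$ shows that $\sum_{j\in U}z_j^2\|P_UNe_j\|^2\le\Psi(U)^2$. Write

$$v_j(S)-v_j(B)=\frac{z_j'^2-\Lambda_j^2z_j^2}{\tau_j'}+\frac{z_j^2(\Lambda_j^2\tau_j-\tau_j')}{\tau_j\tau_j'} .$$

Sum the absolute values over $U$ and apply the Cauchy–Schwarz inequality. By (S2), the first terms contribute at most $2\kappa^4\|z_U\|\Psi(U)$. The second terms contribute at most $\kappa^4\|z_U\|\Psi(U)$. ∎

The second lemma constructs the deterministic scales.

**Lemma 3.** *For $0<\gamma<1$ there are a number $\lambda\in(0,1)$ with $\log(1/\lambda)\le A\kappa\log(2\kappa/\gamma)$, and a continuous map $\pi\mapsto a$ from $[0,1]^p$ to the strictly positive probability vectors, with the following property. If $B$ contains each $j$ independently with probability $\pi_j$, then*

$$\mathbb E\max\{\nu(Z):a(Z)\le\lambda\}\le\gamma .$$

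*Proof.* The number $\nu_j$ is the squared norm of row $j$ of the matrix $Y=[\,z,\ M\operatorname{diag}(z)\,]$. Put $m=\lceil\kappa\log(6\kappa^2/\sqrt\gamma)\rceil$. In the formulas for $z$ and $M$, replace $(I-\Gamma P_B)^{-1}$ by $\sum_{t<m}(\Gamma P_B)^t$, and call the resulting matrix $Y_m$.

The truncated sum has norm at most $\kappa$ and error at most $\kappa e^{-m/\kappa}$. Since $\|b\|\le1$,

$$\|Y_m\|_F\le2\kappa^2,\qquad\|Y-Y_m\|_F\le3\kappa^2e^{-m/\kappa}\le\sqrt\gamma/2 . \tag{S3}$$

We have $Y_m=f(1_B)$ for a matrix-valued multilinear polynomial $f$ of degree at most $2m$. Denote its rows by $f_j$.

By multilinearity, $\|f\|_F\le2\kappa^2$ on $[0,1]^p$. Apply (F2) to linear functionals of $f$ along lines through the center of this cube. This gives $\|f\|_F\le2\kappa^26^{2m}$ on $[-1,2]^p$. Define

$$s_j=\mathbb E\|f_j(\pi+\sigma)\|^2,\qquad a_j=\frac{s_j+1/p}{1+\sum_is_i},\qquad K=1+4\kappa^46^{4m}.$$

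Then $a$ is positive and continuous in $\pi$, it sums to one, and $s_j\le Ka_j$.

Given $B$, draw conditionally independent signs with means $1\{i\in B\}-\pi_i$. Unconditionally these signs are independent and uniform. Multilinearity gives $f(1_B)=\mathbb E\{f(\pi+\sigma)\mid B\}$. By Minkowski's inequality, Jensen's inequality and (F1),

$$\{\mathbb E\|f_j(1_B)\|^4\}^{1/2}\le\sum_l\{\mathbb Ef_{jl}(\pi+\sigma)^4\}^{1/2}\le9^mKa_j .$$

For every $Z$ with $a(Z)\le\lambda$,

$$\sum_{j\in Z}\|f_j(1_B)\|^2\le\sqrt\lambda\,\Big\{\sum_j\|f_j(1_B)\|^4/a_j\Big\}^{1/2}.$$

The right side does not depend on $Z$, and its expectation is at most $\sqrt\lambda\,9^mK$. With (S3), the expectation in the lemma is at most $2\sqrt\lambda\,9^mK+\gamma/2$. Take $\sqrt\lambda=\gamma/(4\cdot9^mK)$. ∎

The third lemma is the random restriction estimate.

**Lemma 4.** *Fix $B$ and a family $\mathcal Z$ of sets with $\nu(Z)\le\rho$ for all $Z\in\mathcal Z$. Let $T$ contain each $j$ independently with probability $t_j\le\delta$, and put $\mu=\sum_jt_jz_j^2$. Then*

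$$\mathbb E\max_{Z\in\mathcal Z}\Psi(T\cup Z)^2\le A\kappa^2(\delta\mu+\sqrt\rho+\rho).$$

*Proof.* Let $\xi_i=1\{i\in T\}$ and $\zeta_i=\sigma_i\xi_i|z_i|$. In this proof $w$ ranges over vectors with $|w_i|\le\xi_i|z_i|$. Since $\|z_Z\|^2\le\rho$,

$$\max_Z\Psi(T\cup Z)\le\max_w\|P_TNw\|+\max_{Z,w}\|P_ZNw\|+\kappa\sqrt\rho . \tag{S4}$$

Fix $I\subseteq[p]$ and a set $\mathcal V$ of vectors of norm at most one. For each $h\in\mathcal V$,

$$\sum_it_i|z_i||(Nh)_i|\le\kappa\sqrt{\delta\mu}.$$

Hence (F3) gives

$$\Big\|\sup_{h\in\mathcal V}\sum_{i\in I}\xi_i|z_i||(Nh)_i|\Big\|_{L^2}\le\kappa\sqrt{\delta\mu}+4\Big\|\sup_{h\in\mathcal V}|h^\top NP_I\zeta|\Big\|_{L^2}. \tag{S5}$$

For the first term of (S4), let $I$ be an independent uniform subset of $[p]$. Because $N$ has zero diagonal, $N=4\,\mathbb E_I[P_{I^c}NP_I]$. Condition on $I$ and $T\setminus I$, and apply (S5) to the unit ball of vectors supported on $T\setminus I$. Since

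$$\mathbb E\|P_{T\setminus I}NP_I\zeta\|^2\le\delta\sum_it_iz_i^2\|Ne_i\|^2\le\kappa^2\delta\mu,$$

Jensen's inequality gives $\mathbb E\max_w\|P_TNw\|^2\le A\kappa^2\delta\mu$.

For the second term, apply (S5) with $I=[p]$ to the vectors of norm at most one that are supported on some member of $\mathcal Z$. We have $\mathbb E(N\zeta)_j^4\le3\nu_j^2$. Omitting coordinates with $\nu_j=0$, where $N\zeta$ vanishes,

$$\mathbb E\max_Z\|P_ZN\zeta\|^2\le\sqrt\rho\;\mathbb E\Big\{\sum_j(N\zeta)_j^4/\nu_j\Big\}^{1/2}\le\sqrt{3\kappa^3\rho}.$$

Substituting the two bounds in (S4) proves the lemma. ∎

### S1.4 Proof of Theorem 2

Apply Lemma 3 with $\gamma=\varepsilon^4\kappa^{-22}$. Choose $A_0$ so large that $\log\{4e/(\lambda\eta^2)\}\le W$, and put $\delta=\phi W\le1/2$.

*Step 1: a reference model independent of the borderline set.* Multiply each $c_j$ by an independent factor whose logarithm is uniform on $[0,1]$, and call the result $c_j'$. Then $c_j\le c_j'\le ec_j$, and $\log c_j'$ has a density bounded by $\phi$.

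For $\pi\in[0,1]^p$, take the scales $a$ of Lemma 3 and define

$$F=\{j:c_j'\le\eta^2a_jC\},\qquad Q=\{j:c_j'>4ea_jC/\lambda\},\qquad T=[p]\setminus(F\cup Q).$$

Then $c(F)\le\eta^2C$ and $\mathbb P(j\in T)\le\delta$. The map

$$\pi\longmapsto\big(\mathbb P(j\in F\mid j\notin T)\big)_{j\le p}$$

is continuous from $[0,1]^p$ to itself. Let $\pi$ be a fixed point.

Form $B$ by taking $F$ and adding each $j\in T$ with probability $\pi_j$, using independent coins. Then

$$\mathbb P(j\in B\mid j\in T)=\pi_j=\mathbb P(j\in B\mid j\notin T).$$

Different coordinates are independent. Hence $B$ is independent of $T$, and it contains each $j$ independently with probability $\pi_j$.

Let $\mathcal Z=\{Z:a(Z)\le\lambda\}$, which is a deterministic family. Let $\rho=\max_{Z\in\mathcal Z}\nu(Z)$, which is a function of $B$. Lemma 3 gives $\mathbb E\rho\le\gamma$.

*Step 2: bounding the interaction.* Put

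$$\mathcal E=\max_{Z\in\mathcal Z}\|z_{T\cup Z}\|\,\Psi(T\cup Z).$$

Let $S\subseteq J$ with $c(J)\le4C$. Every $j\in Q$ has $c_j>4a_jC/\lambda$, so $J\cap Q\in\mathcal Z$. The set $U=T\cup(J\cap Q)$ contains $J\setminus F$. Both $F$ and $S\cup F$ differ from $B$ only inside $U$.

Applying Lemma 2 to these two models bounds the expressions in (2.1) by $(2\kappa^2+3\kappa^4)\mathcal E$ and $6\kappa^4\mathcal E$. Thus $\Theta(F)\le6\kappa^4\mathcal E$.

Let $\bar\mu=\mathbb E\|z_T\|^2\le\kappa$. By Step 1 we may apply Lemma 4 conditionally on $B$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\mathcal E\le A\kappa(\bar\mu+\gamma)^{1/2}(\delta\bar\mu+\sqrt\gamma)^{1/2}\le A\kappa\sqrt\delta\,\bar\mu+A\kappa^{3/2}\gamma^{1/4}. \tag{S6}$$

*Step 3: relating $\bar\mu$ to the optimal curve.* The set $B\cup T=F\cup T$ costs at most $4eC/\lambda\le e^WC$. By Lemma 1(iv),

$$G^*(e^WC)\ge G(B)+\|z_{T\setminus B}\|^2 .$$

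Let $O$ attain $G^*(e^{-W}C)$. Every $j\notin F$ has $c_j>\eta^2a_jC/e$, so $O\setminus F\in\mathcal Z$. Apply Lemma 1(iv) to $B$ and $F\cup O$. This gives

$$G^*(e^{-W}C)\le G(F\cup O)\le G(B)+\kappa\rho-\kappa^{-1}(\|z_{T\cap B}\|^2-\rho).$$

Subtracting the two inequalities yields $\|z_T\|^2\le\kappa D(C)+2\kappa^2\rho$. Therefore

$$\bar\mu\le\kappa\,\mathbb ED(C)+2\kappa^2\gamma .$$

With (S6) and the choice of $\gamma$,

$$\mathbb E\Theta(F)\le A\kappa^6\sqrt\delta\,\mathbb ED(C)+A\kappa^7\gamma+A\kappa^{11/2}\gamma^{1/4}\le A\kappa^6\sqrt\delta\,\mathbb ED(C)+A\varepsilon .$$

This proves (3.1), and Theorem 1 gives (3.2). ∎

### S1.5 Proofs of Theorem 3 and Corollary 1

The function $G^*$ increases from 0 to 1. Hence, for $s\ge0$,

$$\int_0^\infty\{G^*(e^sC)-G^*(C)\}\frac{dC}C=s. \tag{S7}$$

The second integrand in (1.3) vanishes outside $[c_-,pc_+)$. Let $r_k$ be the quantity inside the expectation in (3.2) at budget $C_k$. Since $1-3\varepsilon\ge e^{-6\varepsilon}$, for $C_k\le C<C_{k+1}$ we have

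$$G^*(C)-G_{\mathcal L}(C)\le G^*(C)-G^*(e^{-7\varepsilon}C)+r_k .$$

By (S7), $\operatorname{Over}(\mathcal L)\le7\varepsilon+\varepsilon\sum_kr_k$.

On the same interval, $D(C_k)\le G^*(e^WC)-G^*(e^{-W-\varepsilon}C)$. Thus $\varepsilon\sum_kD(C_k)\le2W+\varepsilon$. There are at most $H/\varepsilon$ budgets, so Theorem 2 gives

$$\mathbb E\operatorname{Over}(\mathcal L)\le A\kappa^6\phi^{1/2}W^{3/2}+A\varepsilon H .$$

This is Theorem 3.

In the $L$-tier model, $\phi=1/L$ and $H\le L\log(3p)$. Take $\varepsilon$ to be a sufficiently small constant multiple of $\theta/H$. Then both $\phi W\le1/2$ and the desired bound hold if

$$L\ge A\kappa^{15}\theta^{-2}\log^3\{\kappa L\log(3p)/\theta\}.$$

After the constant is enlarged, this is implied by the condition of Corollary 1. ∎

### S1.6 Proof of Theorem 4

Take an instance of (F4), where we may assume $\alpha r\le k\le r$. Let $K$ be the adjacency matrix.

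*A hard problem with equal prices.* Put $\Sigma_0=I+K/12$, whose spectrum lies in $[3/4,5/4]$. Let $u\sim N(0,\Sigma_0)$ and $y=\mathbf 1^\top\Sigma_0^{-1}u$. Then $\operatorname{Var}(y)\le4r/3$.

Let $V$ be a vertex set spanning $e(V)$ edges. Use the identity $(I+X)^{-1}=I-X+X(I+X)^{-1}X$ with $X=K_{VV}/12$, together with $\|K_{VV}\mathbf 1\|^2\le6e(V)$. The variance of $y$ explained by $u_V$ is

$$\mathbf 1^\top(I+X)^{-1}\mathbf 1\le|V|-\frac{e(V)}6+\frac{e(V)}{18}=|V|-\frac{e(V)}9 .$$

An independent set of size $k$ explains exactly $k$. If the independence number is at most $k-\alpha r$, then $e(V)\ge|V|-k+\alpha r$. In that case every $V$ with $|V|\le k+\alpha r/16$ explains at most $k-\alpha r/18$.

*Splitting into shares.* Put $s^2=\lceil72/\alpha\rceil$ and $m=\lceil(640/\alpha)^2L\rceil$. The covariates are

$$x_{il}=u_i/m+s(g_{il}-\bar g_i),\qquad i\le r,\ l\le m,$$

where the $g_{il}$ are independent standard normal variables and $\bar g_i$ is their mean over $l$. The covariance matrix of $x$ has eigenvalues $s^2$ and those of $\Sigma_0/m$. Its condition number is therefore at most $2s^2m\le A_1L$.

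A complete block of $m$ shares reveals $u_i$. For $m-1$ shares of a block, the contrasts are independent of both $u$ and the sum. The sum is equivalent to observing $u_i$ with independent noise of variance $s^2m/(m-1)\ge s^2$.

Consider a model whose complete blocks form the set $V$, and let $d$ be the vector of covariances between $u$ and the residual of $y$ given $u_V$. Then $\|d\|^2\le\frac54\operatorname{Var}(y)\le2r$. All incomplete blocks together therefore add at most $\|d\|^2/s^2\le\alpha r/36$ to the explained variance.

*Concentration of block prices.* In the $L$-tier model, $\mathbb Ec_j^2\le L(\mathbb Ec_j)^2$. The total price $\Pi_i$ of block $i$ has a mean $\bar\Pi$ that does not depend on $i$, and $\mathbb E|\Pi_i-\bar\Pi|\le\bar\Pi\sqrt{L/m}$. By Markov's inequality, with probability at least $0.9$,

$$\sum_i|\Pi_i-\bar\Pi|\le\bar\Pi\,\alpha r/64 . \tag{S8}$$

*The test.* Draw the prices and run the algorithm. Accept if its list contains a model that costs at most $\bar\Pi(k+\alpha r/32)$ and explains variance greater than $k-\alpha r/36$.

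Suppose that the independence number is at most $k-\alpha r$. Under (S8), a model of that cost has at most $k+\alpha r/16$ complete blocks. It explains at most $k-\alpha r/36$, so the test rejects.

Suppose instead that there is an independent set of size $k$. Under (S8), its blocks cost at most $\bar\Pi(k+\alpha r/64)$ and explain $k$. If the test rejects, then

$$\frac{C_{\mathcal L}(g)}{C^*(g)}\ge1+\frac\alpha{128}\qquad\text{whenever }\ k-\frac{\alpha r}{36}<g\operatorname{Var}(y)\le k .$$

These levels form an interval of length at least $\alpha/48$. The overhead is then at least $5\theta_1$, where

$$\theta_1=\frac{\alpha}{240}\log\Big(1+\frac\alpha{128}\Big).$$

If the expected overhead is at most $\theta_1$, this has probability at most $0.2$.

The test therefore errs with probability at most $0.3$ in either case, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
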